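# THE ROLE OF SINGLETONS IN EMPIRICAL BAYES ESTIMATION FOR DISCRETE EXPONENTIAL FAMILIES: AN EXACT CRITERION AND A STRONG LAW

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $p_\theta(x)=h(x)\beta(\theta)\theta^x$, with $h(x)>0$ for all $x=0,1,2,\dots$, and let $\theta$ be estimated under squared error. Chen (1983) gave a sufficient condition on $h$ for Robbins' empirical Bayes estimator to be asymptotically optimal (a.o.) for all priors with finite second moment. He also showed that no condition is needed once singleton counts are deleted from its numerator. We find exactly when the singletons can be kept. If the natural parameter space is open, Robbins' estimator is a.o. for all such priors if and only if $t\theta\sum_{p_\theta(x)>t}h(x)/h(x+1)\le A(1+\theta^2)$ for some $A$ and all $t,\theta$. If the space contains its right end point, the point mass there decides the matter. We also prove a strong law for Chen's estimator, valid for every positive $h$: among priors with finite Bayes risk, its realized average loss converges almost surely to the Bayes risk exactly when the second moment is finite. For $h(x)=e^{-x^3}$, Robbins' estimator and the unregularized maximum likelihood plug-in rule each have unbounded risk under some prior with finite second moment.

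## § 1. Introduction and Summary

We work with the family

$$p_\theta(x)=h(x)\beta(\theta)\theta^x,\quad x=0,1,2,\dots,\qquad \theta\in\Theta=\Big\{\theta>0:\sum_x h(x)\theta^x<\infty\Big\}.\tag{1}$$

It is assumed throughout that $h(x)>0$ for every $x$ and that $\Theta$ is not empty. Thus $\Theta$ is either $(0,r)$ with $r\le\infty$, or $(0,r]$. The Poisson, the negative binomial and, after a shift by one, the logarithmic distribution are of this form.

Let $(X,\theta),(X_1,\theta_1),(X_2,\theta_2),\dots$ be independent pairs, in each of which the parameter has the prior $G$ and the observation follows (1). Under squared error the Bayes rule is

$$\delta_G(x)=W(x)\frac{f(x+1)}{f(x)},\qquad\text{where } W(x)=\frac{h(x)}{h(x+1)},\quad f(x)=\int p_\theta(x)\,dG.\tag{2}$$

Write $R_G$ for its risk, and put $\|g\|^2=\sum_x f(x)g^2(x)$. An empirical Bayes (EB) estimator $d_n$ built from $X_1,\dots,X_n$ has conditional regret $\|d_n-\delta_G\|^2$ and overall risk $R_G(d_n)=R_G+E\|d_n-\delta_G\|^2$. It is asymptotically optimal (a.o.) at $G$ if $R_G(d_n)\to R_G$. It is a.o. over a class of priors if it is a.o. at each member. We use the classes $\mathscr F_q=\{G:\int\theta^q\,dG<\infty\}$, $q\ge2$.

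Let $N_n(x)$ be the number of $i\le n$ with $X_i=x$. This paper compares the two estimators

$$\delta_n(x)=W(x)\frac{N_n(x+1)}{N_n(x)+1},\qquad \tilde\delta_n(x)=\delta_n(x)\,I\big(N_n(x+1)\ge2\big).\tag{3}$$

They differ only when $x+1$ is a *singleton*, that is, a value seen exactly once.

The estimator $\delta_n$ is due to Robbins [1]. As reported in [3], Johns [2] proved that it is a.o. over $\mathscr F_2$ in the Poisson case. Chen [3] asked whether this holds for the general family (1), and proved it under the condition

$$h^3(x)\le A\,h(x-2)h^2(x+1),\qquad x\ge2.\tag{4}$$

He also introduced $\tilde\delta_n$ and proved that *for every positive $h$, $\tilde\delta_n$ is a.o. over $\mathscr F_2$* ([3], Theorem 2). He gave no necessary condition for $\delta_n$ to be a.o., and no example in which it fails.

The sharpest later results on $\delta_n$ concern the Poisson case. For bounded priors its regret is $O(n^{-1}(\log n/\log\log n)^2)$, and this rate is minimax [5, 6]. Shen and Wu [7] showed that it is not *uniformly* a.o. over priors with bounded $q$th moment unless $q>2$, and that a regularized nonparametric maximum likelihood rule has a better rate. Brick, Han, Martínez León and Shen [8] bound the conditional regret of a clipped version with high probability, at a fixed sample size and for light-tailed priors. Favaro and Fortini [9] prove almost sure convergence of the conditional regret for a different, recursive estimator, on a compact parameter set.

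We have found no answer in the literature to the following two questions about the singletons.

1. For exactly which $h$ can they be kept, that is, when is $\delta_n$ a.o. over $\mathscr F_2$?
2. Once they are deleted, does a second moment give optimality along almost every sample sequence, and not only in the mean?

For the first question define

$$\Lambda_G(t)=t\sum_{x:\,f(x)>t}W(x)\delta_G(x),\qquad J(G)=\sup_{t>0}\Lambda_G(t).\tag{5}$$

For the point mass at $\theta$ we write $\Lambda_\theta(t)$ and $J(\theta)$. These depend on $h$ alone.

**Theorem 1.** *Let $q\ge2$.*

*(a) Suppose $\Theta$ is open. Then $\delta_n$ is a.o. over $\mathscr F_q$ if and only if there is a constant $A$ such that*

$$\Lambda_\theta(t)=t\,\theta\sum_{x:\,p_\theta(x)>t}W(x)\le A(1+\theta^q)\qquad\text{for all }\theta\in\Theta,\ t>0.\tag{6}$$

*If (6) fails, then $\limsup_n R_G(\delta_n)=\infty$ for some $G\in\mathscr F_q$.*

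*(b) Suppose $\Theta=(0,r]$. Then $\delta_n$ is a.o. over $\mathscr F_q$ if and only if it is a.o. at the point mass at $r$. This happens if and only if $\Lambda_r(t)\to0$ as $t\to0$.*

Condition (6) is a weak-type inequality. It is not evident that such an inequality can be tested on point masses, because $\Lambda_G$ is not linear in $G$. We show that it can, by replacing every mixture of (1) with a *maximum* of weighted members of the family.

For the second question, let $\tilde\theta_{ni}$ be Chen's estimate of $\theta_i$ when $X_i$ is the present observation and the other $n-1$ of $X_1,\dots,X_n$ form the past. Thus

$$\tilde\theta_{ni}=W(X_i)\frac{N_n(X_i+1)}{N_n(X_i)}\,I\big(N_n(X_i+1)\ge2\big).$$

Robbins' estimate $\hat\theta_{ni}$ is the same expression without the indicator. Put

$$\varepsilon_n=\sum_x f(x)\delta_G^2(x)\min\Big\{1,\ \frac1{nf(x)}+\frac1{nf(x+1)}\Big\}.$$

For $G\in\mathscr F_2$ we have $\|\delta_G\|<\infty$, so $\varepsilon_n\to0$ by dominated convergence.

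**Theorem 2.** *Let $h$ be any positive sequence as in (1).*

*(a) There is an absolute constant $C$ such that, for all $G\in\mathscr F_2$, $n\ge1$ and $\lambda>0$,*

$$P\Big(\sup_{k\ge n}\|\tilde\delta_k-\delta_G\|^2>\lambda\Big)\le C\varepsilon_n/\lambda.\tag{7}$$

*In particular $\|\tilde\delta_n-\delta_G\|\to0$ almost surely.*

*(b) Suppose $R_G<\infty$. Then*

$$\frac1n\sum_{i=1}^n(\tilde\theta_{ni}-\theta_i)^2\to R_G\quad\text{almost surely}\tag{8}$$

*if and only if $G\in\mathscr F_2$.*

*(c) If $G\in\mathscr F_2$ and $E[\theta W(X)]<\infty$, then both almost sure limits hold also for Robbins' estimates $\delta_n$ and $\hat\theta_{ni}$.*

The extra hypothesis in (c) holds for every $G\in\mathscr F_2$ under (4), since $EW^2(X)<\infty$ in that case (see the proof of Theorem 1 in [3]). So (c) covers the three classical families. We do not claim that this hypothesis is necessary.

The two theorems are proved in § 2. In § 3 we evaluate the criterion in examples and examine some competing estimators.

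## § 2. Proof of the Theorems

When $x$ is fixed we abbreviate

$$u=f(x),\quad v=f(x+1),\quad a_n=N_n(x),\quad b_n=N_n(x+1),\quad W=W(x),\quad\delta=\delta_G(x).$$

Note that $Wv=\delta u$. We use the following multinomial facts, in which $g$ is any function:

$$\begin{aligned}&E[b_n\,g(a_n)]=nv\,Eg(a_{n-1}),\qquad E[b_n(b_n-1)g(a_n)]=n(n-1)v^2\,Eg(a_{n-2}),\\&E[(n-a_n)g(a_n)]=n(1-u)\,Eg(a_{n-1}),\\&E\frac1{(a_k+1)\cdots(a_k+l)}\le\frac1{(k+1)\cdots(k+l)\,u^l}.\end{aligned}\tag{9}$$

The first lemma settles the question for a single prior. Termwise calculations of this kind were made for the Poisson family in [5–7].

**Lemma 1.** *Let $G\in\mathscr F_2$. Then $\delta_n$ is a.o. at $G$ if and only if $\Lambda_G(t)\to0$ as $t\to0$. If $J(G)=\infty$, then $\limsup_nR_G(\delta_n)=\infty$.*

*Proof.* By (9),

$$uE(\delta_n(x)-\tilde\delta_n(x))^2\le uW^2E\frac{b_n}{(a_n+1)^2}\le uW^2nv\min\Big\{1,\frac2{n^2u^2}\Big\}\le\frac{2W\delta}{n}\min\{1,nu\}^2.$$

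Since $\min\{1,nu\}^2=\int_0^1 2s\,I(u>s/n)\,ds$, summation over $x$ gives

$$E\|\delta_n-\tilde\delta_n\|^2\le4\int_0^1\Lambda_G(s/n)\,ds.$$

As $\tilde\delta_n$ is a.o. by Chen's theorem, the condition is sufficient.

For the converse, note that $1-u-v\ge\kappa:=\min\{f(0),f(2)\}>0$ for every $x$. Given $a_n$, the count $b_n$ is binomial with parameters $n-a_n$ and $v/(1-u)$. Its conditional variance is therefore at least $\kappa(n-a_n)v/(1-u)$. By (9) and Jensen's inequality,

$$uE(\delta_n(x)-\delta)^2\ge uE\operatorname{Var}(\delta_n(x)\mid a_n)\ge\kappa uW^2nv\,E\frac1{(a_{n-1}+1)^2}\ge\frac{\kappa W\delta}{n}\Big(\frac{nu}{1+nu}\Big)^2.$$

Summing over the $x$ with $u>1/n$, we obtain

$$R_G(\delta_n)-R_G\ge\tfrac\kappa4\,\Lambda_G(1/n).$$

Now $\Lambda_G(t)\le2\Lambda_G(1/n)$ for $1/n\le t\le2/n$, and $\Lambda_G$ is bounded on every interval $[t_0,\infty)$ with $t_0>0$. Both remaining assertions follow. ∎

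We record some simple properties of $\Lambda_G$. Letting $t\uparrow f(x)$ in (5) gives

$$W(x)\delta_G(x)f(x)\le J(G).\tag{10}$$

Since $\Lambda_G(t)\le\sum_xW(x)\delta_G(x)\min\{t,f(x)\}$, we also have

$$E[\theta W(X)]<\infty\quad\Longrightarrow\quad\Lambda_G(t)\to0\ \text{ as }t\to0.\tag{11}$$

Next let $\xi\in\Theta$ and $K=1/p_\xi(0)$. For $\theta\le\xi$ we have $p_\theta(x)\le K(\theta/\xi)^xp_\xi(x)$, because $\beta(\theta)\le1/h(0)$. Hence

$$\Lambda_G(t)\le K\Lambda_\xi(t/K)\qquad\text{for every prior }G\text{ on }(0,\xi].\tag{12}$$

If $J(\xi)<\infty$, then $W(x)p_\xi(x)$ is bounded by (10), and the same comparison gives

$$E_\theta W(X)<\infty\qquad\text{for all }\theta<\xi.\tag{13}$$

The next lemma replaces a mixture by a maximum. Approximation by successive tangents is a known device for logarithmically convex functions; see Abakumov and Doubtsov [10]. The form needed here also controls all moments of the weights.

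**Lemma 2.** *Let $G$ be any prior. There are finitely or countably many points $\xi_i\in\Theta$, weights $c_i>0$, and a partition of $\{1,2,\dots\}$ into intervals $I_i$, some possibly empty, such that*

$$c_ip_{\xi_i}\le f\ \text{ everywhere},\qquad f\le e\,c_ip_{\xi_i}\ \text{ on }I_i,\tag{14}$$

$$\sum_ic_i\xi_i^q\le4\int\theta^q\,dG\qquad\text{for every }q\ge0.\tag{15}$$

*Proof.* Put $m(s)=\int\beta(\theta)\theta^s\,dG$, so that $f(x)=h(x)m(x)$. The function $m$ is finite at the integers, hence on $[0,\infty)$. Its logarithm $\phi$ is convex, and is smooth on $(0,\infty)$.

Start with $z_0=1$. Given $z_i$, let $L_i$ be the line through $(z_i,\phi(z_i)-1)$ with slope

$$\sigma_i=\inf_{s>z_i}\frac{\phi(s)-\phi(z_i)+1}{s-z_i}\ \ge\ \phi'(z_i).$$

The gap $D_i=\phi-L_i$ is convex and nonnegative. It equals $1$ at $z_i$ and is at least $1$ on $[0,z_i]$.

If $D_i\le1$ on $[z_i,\infty)$, put $z_{i+1}=\infty$ and stop. Otherwise $D_i$ eventually grows at least linearly, so the infimum is attained at some $s_i>z_i$, where $D_i(s_i)=0$. Let $z_{i+1}>s_i$ be the point where $D_i$ returns to $1$. Then $D_i\le1$ on $[z_i,z_{i+1}]$ and $D_i\ge1$ beyond it. By convexity,

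$$1=D_i(z_{i+1})-D_i(s_i)\le(z_{i+1}-z_i)\big(\phi'(z_{i+1})-\phi'(z_i)\big).$$

So the $z_i$ have no finite limit, and the sets $I_i$ of integers in $[z_i,z_{i+1})$ partition $\{1,2,\dots\}$.

The difference $L_i-L_{i+1}=D_{i+1}-D_i$ is affine and vanishes at $z_{i+1}$. It is at least $1$ at $s_i$, and at most $-1$ at $s_{i+1}$ if that point is defined. Therefore

$$L_{i+1}\le L_i-1\ \text{ on }[0,s_i],\qquad L_i\le L_{i+1}-1\ \text{ on }[s_{i+1},\infty).$$

Fix $s\ge0$, and let $k$ be the number of the points $s_i$ that do not exceed $s$. Then $L_0(s),\dots,L_{k-1}(s)$ increase by at least $1$ at each step, and $L_k(s),L_{k+1}(s),\dots$ decrease by at least $1$ at each step. None exceeds $\phi(s)$. Hence

$$\sum_ie^{L_i(s)}\le\frac{2}{1-e^{-1}}\,m(s)\le4m(s).\tag{16}$$

Put $\xi_i=e^{\sigma_i}$. The inequality $h(x)e^{L_i(0)}\xi_i^x=h(x)e^{L_i(x)}\le f(x)$ shows that $\xi_i\in\Theta$. So we may define $c_i$ by $c_ip_{\xi_i}(x)=h(x)e^{L_i(x)}$, and (14) holds. Finally, by (16),

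$$\sum_ic_i\xi_i^q=\sum_xh(x)\sum_ie^{L_i(x+q)}\le4\sum_xh(x)m(x+q)=4\int\theta^q\,dG.\qquad∎$$

**Proof of Theorem 1.** Part (b) follows from Lemma 1 and (12) with $\xi=r$. From now on let $\Theta$ be open.

*Sufficiency.* Assume (6). By (13) and (11), $\Lambda_\theta(t)\to0$ as $t\to0$ for each $\theta\in\Theta$. Let $G\in\mathscr F_q$ and apply Lemma 2. Write $\Lambda_G=\sum_i\Lambda^{(i)}$, where $\Lambda^{(i)}$ collects the terms of (5) with $x+1\in I_i$. For such $x$, (14) gives

$$\delta_G(x)f(x)=W(x)f(x+1)\le e\,c_i\xi_i\,p_{\xi_i}(x)\le e\,\xi_if(x).\tag{17}$$

Consider first the terms for which $x$ also lies in $I_i$. There $\delta_G(x)\le e\xi_i$, and $f(x)>t$ implies $p_{\xi_i}(x)>t/(ec_i)$. Together they contribute at most

$$e^2c_i\,\Lambda_{\xi_i}\big(t/(ec_i)\big).$$

At most one other $x$ remains. By (17), and by (10) for the point mass at $\xi_i$, it contributes at most

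$$\min\{tW(x)\delta_G(x),\ e\,c_iJ(\xi_i)\}.$$

Thus $\Lambda^{(i)}(t)\to0$ for each $i$, and $\Lambda^{(i)}(t)\le11c_iJ(\xi_i)$ for all $t$. By (6) and (15),

$$\sum_ic_iJ(\xi_i)\le4A\Big(1+\int\theta^q\,dG\Big)<\infty.$$

Dominated convergence gives $\Lambda_G(t)\to0$, and Lemma 1 applies.

*Necessity.* We first show that if $G$ has an atom of mass $c$ at $\xi$, then

$$cJ(\xi)\le B+3J(G),\qquad\text{where } B=\int_{(0,\xi)}\theta\,E_\theta W(X)\,dG.\tag{18}$$

Put $g=cp_\xi$ and $f_-=\int_{(0,\xi)}p_\theta\,dG$. Then $B=\sum_xW^2(x)f_-(x+1)$. The ratio $f_-(x)/g(x)$ is nonincreasing and tends to $0$. Let $y$ be the least $x\ge0$ with $f_-(x+1)\le g(x+1)$. In the sum

$$c\Lambda_\xi(t)=\sum_{x:\,g(x)>ct}ct\,\xi\,W(x),$$

each term is at most $\xi W(x)g(x)=W^2(x)g(x+1)$. We treat three ranges.

- For $x<y$ we have $g(x+1)<f_-(x+1)$, so these terms total at most $B$.
- The term $x=y$ is at most $W^2(y)f(y+1)=W(y)\delta_G(y)f(y)$, which is at most $J(G)$ by (10).
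- For $x>y$ the posterior probability of $(0,\xi)$ is at most $1/2$, so $\delta_G(x)\ge\xi/2$. Also $f(x)\ge g(x)>ct$. These terms total at most $2\Lambda_G(ct)$.

This proves (18).

Now suppose that (6) fails. If $J(\theta)=\infty$ for some $\theta$, apply Lemma 1 to the point mass at $\theta$. Otherwise $J$ is bounded on each interval $(0,\xi]\subset\Theta$ by (12), and $E_\theta W(X)$ is finite on $\Theta$ by (13). Since $J(\theta)/(1+\theta^q)$ is unbounded, we can choose $\xi_1<\xi_2<\cdots$ successively so that the weights $c_j=2^{-j}/(1+\xi_j^q)$ satisfy

$$c_jJ(\xi_j)\ge j+\sum_{i<j}c_i\xi_iE_{\xi_i}W(X).$$

Let $G$ give $\xi_j$ the mass $c_j/\sum_ic_i$. Then $G\in\mathscr F_q$. As $\sum_ic_i\le1$, (18) yields $3J(G)\ge j$ for every $j$. By Lemma 1, $\limsup_nR_G(\delta_n)=\infty$. ∎

We turn to Theorem 2. Chen's proof of asymptotic optimality rests on a bound, free of $n$, for the mean of $b_n(b_n-1)/((a_n+1)(a_n+2))$. The new point is that this ratio is a reverse supermartingale. The argument follows the classical one for U-statistics [11]. Define

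$$U_n(x)=\frac{u\,b_n(b_n-1)}{(a_n+1)(a_n+2)}+\frac{b_n(b_n-1)}{n(a_n+1)},\qquad V_n(x)=\frac{u\,b_n}{a_n+1}+\frac{b_n}n.$$

**Lemma 3.** *For every set $S$ of nonnegative integers and every $\lambda>0$,*

$$P\Big(\sup_n\sum_{x\in S}W^2U_n>\lambda\Big)\le\frac2\lambda\sum_{x\in S}u\delta^2,\qquad P\Big(\sup_n\sum_{x\in S}W^2V_n>\lambda\Big)\le\frac2\lambda\sum_{x\in S}uW\delta.$$

*Proof.* For $j\in\{1,2\}$ and $l\in\{j-1,j\}$ put

$$\psi(a,b)=\frac{b(b-1)\cdots(b-j+1)}{(a+1)\cdots(a+l)}.$$

Let $\mathscr G_n$ be the $\sigma$-field generated by the function $N_n(\cdot)$ and by $X_{n+1},X_{n+2},\dots$. These $\sigma$-fields decrease with $n$. Given $\mathscr G_{n+1}$, the observation $X_{n+1}$ has the distribution $N_{n+1}(\cdot)/(n+1)$.

Write $(a,b)=(a_{n+1},b_{n+1})$, and omit below any term whose coefficient is zero. Since $b\psi(a,b-1)=(b-j)\psi(a,b)$ and $a\psi(a-1,b)\le(a+l)\psi(a,b)$,

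$$\begin{aligned}E[\psi(a_n,b_n)\mid\mathscr G_{n+1}]&=\frac{(n+1-a-b)\psi(a,b)+b\psi(a,b-1)+a\psi(a-1,b)}{n+1}\\&\le\frac{n+1-j+l}{n+1}\,\psi(a,b).\end{aligned}$$

Hence $\psi(a_n,b_n)/n^{j-l}$ is a nonnegative reverse supermartingale. By (9) its mean is at most $v^j/u^l$. It follows that $U_n$ and $V_n$ are reverse supermartingales, with

$$W^2EU_n\le2u\delta^2,\qquad W^2EV_n\le2uW\delta.$$

The filtration is the same for all $x$, so the sums over $S$ are reverse supermartingales too. Apply the maximal inequality for nonnegative supermartingales to the times $M,M-1,\dots,1$, and let $M\to\infty$. ∎

**Proof of Theorem 2.** Since $b^2\le2b(b-1)$ for $b\ge2$, we have

$$u\,\tilde\delta_n^2(x)\le4W^2U_n(x),\qquad\frac1n\sum_{i\le n:\,X_i=x}\tilde\theta_{ni}^2\le4W^2U_n(x).\tag{19}$$

(a) Fix $n$. Put $\eta=\eta(x)=1/(nu)+1/(nv)$ and $S=\{x:\eta(x)>1/2\}$. Then $\sum_Su\delta^2\le2\varepsilon_n$. Since $(\tilde\delta_k-\delta)^2\le\tilde\delta_k^2+\delta^2$, (19) gives

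$$\sup_{k\ge n}\|\tilde\delta_k-\delta_G\|^2\le2\varepsilon_n+4\sup_k\sum_{x\in S}W^2U_k+\sum_{x\notin S}u\sup_{k\ge n}(\tilde\delta_k(x)-\delta)^2.\tag{20}$$

By Lemma 3, the middle term exceeds $\lambda$ with probability at most $16\varepsilon_n/\lambda$.

For $x\notin S$ we have $nu\ge2$ and $nv\ge2$. Put

$$\Delta=\sup_{k\ge n}\Big(\Big|\frac{a_k}{ku}-1\Big|+\Big|\frac{b_k}{kv}-1\Big|\Big),\qquad Q=\sup_k\frac{ku}{a_k+1}.$$

The identity

$$\delta_k(x)-\delta=\delta\,\frac{ku}{a_k+1}\Big(\frac{b_k}{kv}-\frac{a_k}{ku}-\frac1{ku}\Big)$$

gives $|\delta_k(x)-\delta|\le\delta Q(\Delta+\eta)$ for $k\ge n$. If $b_k\le1$ for some $k\ge n$, then $\Delta\ge1/2$, and so $|\tilde\delta_k(x)-\delta|=\delta\le2\delta\Delta$. In all cases,

$$\sup_{k\ge n}|\tilde\delta_k(x)-\delta|\le\delta\,(Q+2)(\Delta+\eta).$$

Below, $C$ denotes absolute constants. Sample means are reverse martingales. Also $E(a_n-nu)^4\le4(nu)^2$, and likewise for $b_n$. Doob's inequality therefore gives $E\Delta^4\le C\eta^2$.

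Let $\tau_j$ be the time of the $j$th appearance of $x$. Then $Q\le\sup_ju\tau_j/j$. Here $\tau_j/j$ is a mean of independent geometric variables, and $E(u\tau_1)^4\le24$. Doob's inequality gives $EQ^4\le C$.

By the Cauchy–Schwarz inequality, the last term of (20) has mean at most $C\sum_{x\notin S}u\delta^2\eta\le C\varepsilon_n$. Markov's inequality now yields (7).

(b) Let $G\in\mathscr F_2$, and put

$$T_n=\frac1n\sum_{i\le n}(\tilde\theta_{ni}-\delta_G(X_i))^2,\qquad\gamma_K=\sum_{x>K}u\delta^2.$$

For fixed $K$, the terms of $T_n$ with $X_i\le K$ have a total that tends to $0$ almost surely, because $N_n(x)/n\to f(x)>0$. By (19), the other terms total at most

$$\frac1n\sum_{i\le n}\delta_G^2(X_i)I(X_i>K)+4\sum_{x>K}W^2U_n.$$

Kolmogorov's strong law and Lemma 3 give

$$P\big(\limsup T_n>\gamma_K+4\lambda\big)\le2\gamma_K/\lambda.$$

Letting $K\to\infty$, we find that $T_n\to0$ almost surely. Since $n^{-1}\sum_{i\le n}(\delta_G(X_i)-\theta_i)^2\to R_G$ almost surely, (8) follows from Minkowski's inequality.

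Conversely, suppose that $R_G<\infty$ and $G\notin\mathscr F_2$. Then $E\delta_G^2(X)=\infty$. By the Borel–Cantelli lemmas, almost surely

$$\limsup_n\frac{\delta_G^2(X_n)}n=\infty,\qquad\frac1n\max_{i\le n}(\theta_i-\delta_G(X_i))^2\to0.$$

Let $i(n)$ be the index of a largest observation among the first $n$. As $\delta_G$ is nondecreasing, it follows that $\limsup\theta_{i(n)}^2/n=\infty$. But $\tilde\theta_{n,i(n)}=0$. So the average in (8) is almost surely unbounded.

(c) For each $x$, both

$$u(\delta_n(x)-\tilde\delta_n(x))^2\qquad\text{and}\qquad\frac1n\sum_{i\le n:\,X_i=x}(\hat\theta_{ni}-\tilde\theta_{ni})^2$$

are at most $W^2V_n(x)$, and both vanish as soon as $b_n\ge2$. The series $\sum_xuW\delta=E[\theta W(X)]$ converges. Applying Lemma 3 with $S=\{x>K\}$ and letting $K\to\infty$, we see that the sums of these quantities over $x$ tend to $0$ almost surely. So (c) follows from (a) and (b). ∎

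To illustrate (7), take the Poisson family and priors on a fixed interval $(0,c]$. For every $K$,

$$\varepsilon_n\le\frac1n\sum_{x\le K}\big(c^2+c(x+1)\big)+c^2P(X>K).$$

With $K$ a large multiple of $\log n/\log\log n$, this is $O(n^{-1}(\log n/\log\log n)^2)$, the minimax rate of [6]. Thus Chen's estimator attains that rate, in probability, simultaneously for all sample sizes $k\ge n$.

## § 3. Further Results

**1. Logarithmically concave $h$.**

Here the criterion can be read off from $h$ directly. The resulting condition is the one that Chen ([3], Theorem 4) used as a sufficient condition for Lin's estimator [4].

**Theorem 3.** *Suppose that $h^2(x)\ge h(x-1)h(x+1)$ for all $x\ge1$. Then $\delta_n$ is a.o. over $\mathscr F_2$ if and only if, for some constant $A$,*

$$h^2(x)\le A\,h(x-1)h(x+1),\qquad x\ge1.\tag{21}$$

*Proof.* Condition (21) says that $W(x)\le AW(x-1)$. Since $W(x-1)p_\theta(x)=\theta p_\theta(x-1)$, it gives $E_\theta W(X)\le W(0)+A\theta$. Sufficiency follows from (11) and Lemma 1.

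By hypothesis $W$ is nondecreasing, and $p_\theta(y+1)/p_\theta(y)=\theta/W(y)$. Comparison with two geometric series shows that, for $x\ge1$ and $0<\epsilon<1$,

$$\frac{W(x-1)}\epsilon\le\theta\le\epsilon W(x)\quad\Longrightarrow\quad p_\theta(x)\ge\frac{1-\epsilon}{1+\epsilon}.\tag{22}$$

If (21) fails, then $\rho(x)=W(x)/W(x-1)$ is unbounded. Hence $W(x)\to\infty$ and $\Theta=(0,\infty)$. When $\rho(x)\ge4$, take $\theta=2W(x-1)$. Then $p_\theta(x)\ge1/3$ by (22), and (10) gives

$$J(\theta)\ge\theta W(x)/3=\theta^2\rho(x)/6.$$

So (6) fails for $q=2$. ∎

For example, let $h(x)=\exp(-x^\alpha)$ with $\alpha\ge1$. Robbins' estimator is a.o. over $\mathscr F_2$ exactly when $\alpha\le2$, so the discrete normal family is the boundary case. For $\alpha>2$ its risk is unbounded under some $G\in\mathscr F_2$.

**2. An example with bounded parameter.**

For general $h$, the weak-type form of (6) cannot be replaced by a bound on $E_\theta W(X)$. Let $\gamma>0$ and

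$$h(x)=\frac1{x+1}\quad(x\text{ even}),\qquad h(x)=\frac1{(x+1)\log^\gamma(x+2)}\quad(x\text{ odd}).$$

Then $\Theta=(0,1)$. Put $\ell=\log(e/(1-\theta))$. With constants depending only on $\gamma$, we have $1/\beta(\theta)\asymp\ell$. Also $W(x)\asymp\log^\gamma(x+2)$ for even $x$, and $W(x)\le2$ for odd $x$.

If $y$ is the largest $x$ with $p_\theta(x)>t$, then $t\le C\theta^y/((y+1)\ell)$. Hence

$$\Lambda_\theta(t)\le C\theta^y\log^\gamma(y+2)/\ell\le C'\ell^{\gamma-1}.$$

On the other hand, for $\theta\ge1/2$ every even $x\le1/(1-\theta)$ has $p_\theta(x)>c(1-\theta)/\ell$. Taking this value for $t$ shows that $J(\theta)\asymp\ell^{\gamma-1}$ as $\theta\to1$.

By Theorem 1, *$\delta_n$ is a.o. for all priors if and only if $\gamma\le1$*. Yet for every $\gamma>0$ condition (4) fails, and $E_\theta W(X)\to\infty$ as $\theta\to1$.

**3. Other estimators of ratio type.**

One might hope to damp the singletons instead of deleting them. This cannot be done by a function of the two counts that serves for every $h$.

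**Theorem 4.** *Let $h(x)=\exp(-x!)$, let $n\ge1$, and let $d(x)=W(x)\psi(N_n(x),N_n(x+1))$, where $\psi$ is any real function. If $d$ has finite risk under some $G\in\mathscr F_2$, then $\psi(a,b)=0$ whenever $b\le1$ and $a+b\le n$.*

*Proof.* There is a constant $c>0$ with $f(x)\ge c^{x+1}h(x)$ for all $x$. With $\kappa$ as in the proof of Lemma 1, and some $c_1>0$ not depending on $x$,

$$uEd^2(x)\ge\psi^2(a,b)\,\kappa^nW^2u^{a+1}v^b\ge\psi^2(a,b)\,c_1^{x+1}\exp\{(2-b)(x+1)!-(a+3)\,x!\}.$$

If $b\le1$ and $\psi(a,b)\ne0$, the right side tends to infinity with $x$. Then $E\|d\|^2=\infty$, whereas $\|\delta_G\|<\infty$. ∎

In particular, Lin's estimator $W(x)N_n(x+1)/\max\{N_n(x),n^{2/3}\}$ has infinite risk in this family for every $n$ and every $G\in\mathscr F_2$. In any family, however, it is at most $2\delta_n(x)$ and converges almost surely to $\delta_G(x)$. By uniform integrability it is a.o. at every $G\in\mathscr F_2$ at which $\delta_n$ is. So Theorem 1 also extends Theorem 4 of [3].

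**4. The maximum likelihood rule.**

In the Poisson case, estimating the prior can do better than Robbins' estimator [7]. Without regularization, that approach does not share the universal validity of $\tilde\delta_n$.

Let $\hat G_n$ maximize $\prod_{i\le n}\int p_\theta(X_i)\,dG$ over all priors on $[0,\infty)$, where $p_0$ is the point mass at $0$. Let $\hat f$ be the fitted mixture, and let $\hat\delta_n$ be the Bayes rule of $\hat G_n$, taken to be $0$ where it is undefined. The optimality conditions (Lindsay [12]) are

$$\sum_{i\le n}\frac{p_\theta(X_i)}{\hat f(X_i)}\le n\quad\text{for all }\theta,\qquad\text{with equality for }\hat G_n\text{-almost all }\theta.\tag{23}$$

**Theorem 5.** *For $h(x)=e^{-x^3}$ there is a prior $G\in\mathscr F_2$ with $\limsup_nR_G(\hat\delta_n)=\infty$.*

*Proof.* Here $W(x)=\exp(3x^2+3x+1)$ and $W(x)/W(x-1)=e^{6x}$. Put $\xi_0=1$. For positive integers $x_1<x_2<\cdots$ put

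$$\xi_j=2W(x_j-1),\qquad c_j=2^{-j}\xi_j^{-2},\qquad n_j=\lceil1/c_j\rceil.$$

Then $\log n_j=O(x_j^2)$. For fixed $\theta$ we have $P_\theta(X>x/4)\le\exp(-x^3/64+O(x))$. So the $x_j$ can be chosen successively to satisfy $P_{\xi_{j-1}}(X>x_j/4)\le c_j$. Let $G$ put mass $c_j$ at $\xi_j$ for $j\ge1$, and the remaining mass at $\xi_0$. Clearly $G\in\mathscr F_2$.

Let $j$ be large, and write $x=x_j$, $n=n_j$. The letter $c$ denotes positive absolute constants. By (22), $f(x)\ge c_j/3$. Since $P_\theta(X>x/4)$ increases with $\theta$, we also have

$$P(X>x/4)\le c_j+\sum_{i\ge j}c_i\le3c_j.$$

Consider the event that one of $X_1,\dots,X_n$ equals $x$ and all the others are at most $x/4$. Its probability is at least $nf(x)(1-3c_j)^{n-1}\ge c$. We work on this event.

By (22) and (23), $\hat f(X_i)\ge1/(3n)$ for all $i$. The choice $\theta=e^{3x}W(x-1)$ gives more precisely $\hat f(x)\ge(1-2e^{-3x})/n$. Put $k=\lfloor x/2\rfloor$. Multiplying successive ratios of probabilities, we find

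$$p_\theta(y)\le\prod_{i=y}^{k-1}\frac{W(i)}{W(k)}\le e^{-cx^3}\qquad(\theta\ge W(k),\ y\le x/4),$$

$$p_\theta(x)\le\prod_{i=k}^{x-1}\frac{W(k)}{W(i)}\le e^{-cx^3}\qquad(\theta\le W(k)).$$

By the second bound, the $\hat G_n$-posterior probability of $[0,W(k)]$ given $x$ is at most $3ne^{-cx^3}\le1/2$. By the first bound and the equality in (23), $\hat G_n$-almost every $\theta>W(k)$ satisfies

$$p_\theta(x)\ge\hat f(x)\big(n-3n^2e^{-cx^3}\big)\ge1-3e^{-3x}.$$

But $p_\theta(x)\le\theta/(\theta+W(x-1))$, so every such $\theta$ is at least $e^{3x}W(x-1)/4$. Hence $\hat\delta_n(x)\ge e^{3x}\xi_j/16$ on our event. Therefore

$$E\|\hat\delta_n\|^2\ge c\,c_j\,e^{6x}\xi_j^2=c\,2^{-j}e^{6x_j}\to\infty.$$

Since $\|\delta_G\|<\infty$, the theorem follows. ∎

In the same family, and under the same prior, Chen's estimator is optimal both in the mean and almost surely.
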